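# Counting Conditions for Generic Identifiability of Higher-order Probit Cognitive Diagnostic Models with Incomplete Q-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many diagnostic tests cannot tell all attribute profiles apart, yet a higher-order cognitive diagnostic model assigns a proportion to every profile. We study when the data determine these proportions. We consider monotone measurement models under a probit higher-order layer with normal traits and free intercepts and loadings, including correlated subscale and bifactor layers. Our conditions are inequalities that compare numbers of equations with numbers of unknowns. If one inequality fails, the attribute distribution is generically not identifiable, even with the Q-matrix and item parameters known. If all nontrivial inequalities are strict, then for almost every higher-order parameter, Poisson, normal, transformed normal or Gamma responses determine the number of attributes, the Q-matrix, the item parameters and every profile proportion. Uniqueness is up to the order of the attributes, among all such models whose higher-order layer has no larger dimension. No pure items or anchor items are needed. For binary DINA models with a known Q-matrix, the conclusion holds whenever the item parameters and grouped proportions are identifiable. The proof uses differential algebra for Gaussian orthant probabilities.

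**Keywords:** Cognitive Diagnostic Models; Differential Algebra; Generic Identifiability; Incomplete Q-matrix; Probit Model.

## 1 Introduction

A cognitive diagnostic model (CDM) describes each examinee by $K$ binary attributes, and a Q-matrix records which attributes each item requires. Under the conjunctive DINA model, a test distinguishes all $2^K$ attribute profiles only if it is *complete*, meaning that each attribute has a pure item measuring it alone (Chiu et al., 2009). Real tests are often incomplete. The fraction subtraction test, for example, sorts 256 profiles into only 58 distinguishable classes. Within a class, the diagnosis is decided entirely by the population proportions of the profiles (DeCarlo, 2011; Zhang et al., 2013).

Higher-order CDMs (de la Torre and Douglas, 2004) generate these proportions from a few continuous traits. They are fitted to incomplete tests, so one needs to know whether the higher-order layer recovers what the items have merged. A small parameter count does not settle this. Even for ordinary latent class models, more equations than unknowns need not give identifiability (Goodman, 1974).

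Liu, Lee and Gu (2024) introduced higher-order general-response CDMs (HO-GRCDMs) with a probit layer and an unknown Q-matrix. Their identifiability theorem requires two pure items and a known anchor item per attribute. It first recovers all profile proportions from the bottom layer, and then applies probit factor analysis (Fang et al., 2021). The first step is impossible when profiles are merged.

Work that avoids pure items leaves this difficulty in place. Gu and Xu (2020) identify the item parameters and the total proportion of each class. Lin and Xu (2026) characterize identifiability of the Q-matrix in Boolean factor models, and likewise recover grouped proportions. Kivva et al. (2021), Lee and Gu (2025) and Zhang et al. (2026) recover the full latent distribution in settings where distinct profiles have distinct response distributions.

We make three contributions, all under the probit and monotonicity assumptions of Section 2. *First*, we find the exact dimension of the model for the class proportions, for every Q-matrix and every way of merging profiles. This gives a necessary and sufficient counting condition for their generic local identification of the attribute distribution.

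*Second*, and mainly, we prove that one spare equation in each count gives generic *global* identifiability. For the continuous and count response families of HO-GRCDMs, this identifies $K$, the Q-matrix, the item parameters and all profile proportions, among models whose higher-order layer has no larger dimension. Profiles may be merged, and two attributes may even have identical Q-matrix columns. For binary DINA models with a known Q-matrix, the result upgrades the partial identifiability of Gu and Xu (2020) to generic identifiability of every proportion.

*Third*, we reduce the conditions to a Hall-type rule for the DINA model with one trait. We use it to find the exact minimum test length for continuous or count responses. We also verify the conditions for the fraction subtraction design and for the TIMSS design of Liu, Lee and Gu (2024).

The proof starts from the differential equations for Gaussian orthant probabilities (Plackett, 1954; Koyama and Takemura, 2015). Our use of derivations follows Ax (1971), standard differential Galois theory (van der Put and Singer, 2003), and the connection-form approach of Blázquez-Sanz et al. (2021). The role of a spare equation is analogous to redundant rigidity for graphs (Hendrickson, 1992).

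Section 2 describes the model, and Section 3 states the results. Section 4 treats the two test designs, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Model Setup

Write $[K]=\{1,\dots,K\}$. Let $\mathbf A\in\{0,1\}^K$ be the attribute profile, and let $\pi_\alpha=P(\mathbf A=\alpha)$. For $S\subseteq[K]$, put $\alpha^S=\prod_{k\in S}\alpha_k$. The standard normal distribution function and density are $\Phi$ and $\phi$.

### 2.1 Bottom Layer: Classes of Indistinguishable Profiles

Given $\mathbf A=\alpha$, the $J$ responses are independent. Response $j$ follows a specified parametric family with parameter $\nu_{j,\alpha}$, and possibly an unknown item-specific dispersion. Let $\mathscr K_j=\{k:q_{jk}=1\}$.

**Assumption 1.** The Q-matrix has no zero column. The parameter $\nu_{j,\alpha}$ depends only on $(\alpha_k)_{k\in\mathscr K_j}$, and $\nu_{j,\alpha}>\nu_{j,\tilde\alpha}$ whenever $\alpha^{\mathscr K_j}=1$ and $\tilde\alpha^{\mathscr K_j}=0$.

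The inequality is the monotonicity condition of Liu, Lee and Gu (2024). It accommodates DINA, main-effect and all-effect models, whose coefficients are determined by $\nu$. In the DINA model, $\nu_{j,\alpha}$ depends only on $\alpha^{\mathscr K_j}$.

Two profiles belong to the same *class* if they have the same vector $(\nu_{j,\alpha})_{j\in[J]}$. Let $M$ be the number of classes, and let $u\in\mathbb R^M$ collect their proportions. The *mixing distribution* is the distribution of $(\nu_{j,\mathbf A})_{j\in[J]}$. It lists the item parameters and the proportion of each class, without saying which profiles the class contains.

### 2.2 Higher-order Probit Layer

Given $D$ traits $\theta\sim N(0,\Sigma_\theta)$, the attributes are independent with
$$P(A_k=1\mid\theta)=\Phi(\theta^\top\lambda_1^k+\lambda_0^k).$$
Here $\Sigma_\theta$ is a positive definite correlation matrix. A binary $K\times D$ matrix $Q^{(H)}$ specifies which loadings may be nonzero.

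**Assumption 2.** The intercepts and the permitted loadings are free, and one of the following holds.

1. $Q^{(H)}$ has no zero row, and the trait correlations are free.
2. One trait may load on every attribute and is uncorrelated with the others. The remaining trait correlations are all free or all zero.

The first case includes one-trait, subscale and unrestricted loading structures. The second includes bifactor structures.

Put $s_k=(1+\lambda_1^{k\top}\Sigma_\theta\lambda_1^k)^{1/2}$. The thresholds and tetrachoric correlations are
$$\tau_k=\lambda_0^k/s_k,\qquad \rho_{kl}=\lambda_1^{k\top}\Sigma_\theta\lambda_1^l/(s_ks_l)\quad(k\ne l).$$
Let $C$ be the correlation matrix with these off-diagonal entries. Then $\mathbf A$ has the distribution of $(\mathbf 1\{Z_k\le\tau_k\})_k$ with $Z\sim N(0,C)$.

Let $\mathcal E$ consist of the singletons and pairs in $[K]$. Define $\vartheta=(\vartheta_e)_{e\in\mathcal E}$ by $\vartheta_{\{k\}}=\tau_k$ and $\vartheta_{\{k,l\}}=\rho_{kl}$. The vectors $\vartheta$ and $\pi$ determine each other (Fang et al., 2021).

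### 2.3 Class Proportions and Orthant Probabilities

Define the orthant probabilities
$$m_S=P(Z_k\le\tau_k\text{ for all }k\in S),\qquad m_\emptyset=1.$$
The indicator of a class $c$ has a unique expansion $\sum_S L_{c,S}\,\alpha^S$. Taking expectations gives
$$u=Lm(\vartheta),\tag{1}$$
where the $M\times2^K$ matrix $L$ depends only on the partition into classes. By Assumption 1, the all-ones profile forms a class by itself. Hence one row of $L$ is the coordinate vector of $S=[K]$.

## 3 Identifiability

**Definition 1.** The *dimension* $d$ of a higher-order layer is the generic rank of the Jacobian of $\vartheta$ with respect to $(\lambda_0,\lambda_1,\Sigma_\theta)$. A *competitor* is a model with the same response families that satisfies Assumptions 1 and 2 and has dimension $d'\le d$. Its number of attributes, Q-matrix, measurement model and loading structure are otherwise arbitrary.

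A competitor is *equivalent* to the true model if $K'=K$ and, after one permutation of the attributes, $(Q',\nu',\pi')=(Q,\nu,\pi)$. The model is *generically identifiable* if, for its given bottom layer and Lebesgue-almost every higher-order parameter, every competitor with the same response distribution is equivalent to it.

The restriction $d'\le d$ is automatic when $K$ and the higher-order structure are specified in advance, as in Liu, Lee and Gu (2024).

### 3.1 Counting Conditions

Suppose that the thresholds and correlations indexed by $F\subseteq\mathcal E$ were known. We count what remains.

- Let $r(F)$ be the generic rank of the Jacobian of $(\vartheta_e)_{e\in F}$. Then $d-r(F)$ unknowns remain.
- Let $n(F)$ be the rank of those columns of $L$ whose index $S$ has a subset in $\mathcal E\setminus F$. Then $n(F)$ independent equations in (1) involve quantities outside $F$.

**Condition H.** $n(F)\ge d-r(F)$ for every $F\subseteq\mathcal E$.

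**Condition H+.** $n(F)>d-r(F)$ for every $F\subseteq\mathcal E$ with $r(F)<d$.

For $F=\emptyset$, Condition H is the familiar requirement $M-1\ge d$. Our first result shows that these counts explain every generic loss of rank.

**Proposition 1.** *Under Assumption 2, the generic rank of the Jacobian of $u$ with respect to the higher-order parameters is*
$$\min_{F\subseteq\mathcal E}\{n(F)+r(F)\}.\tag{2}$$
*Thus, for a known partition, $u$ generically determines $\pi$ locally if and only if Condition H holds.*

### 3.2 Main Result

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If Condition H fails, then for almost every higher-order parameter, the same higher-order layer contains a continuum of different vectors $\pi$ with the same response distribution. This holds for every response type, with the bottom layer fixed.*

*(b) If Condition H+ holds, then for almost every higher-order parameter, every competitor with the same mixing distribution is equivalent to the true model.*

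*(c) If Condition H+ holds and each response is Poisson, normal, Gamma, or a known one-to-one transform of a normal variable, then the model is generically identifiable.*

*(d) Consider a binary DINA model whose Q-matrix is p-partially identifiable in the sense of Gu and Xu (2020), meaning that the item parameters and class proportions are identifiable when $Q$ is known. If Condition H+ holds, then the model is generically identifiable among DINA competitors with this Q-matrix.*

The item parameters need not be generic, since they enter Condition H+ only through the partition. Once $\pi$ is identified, so are $\tau$ and $C$. Recovering the loadings is then the factor-analytic problem treated in Propositions 2 and 3 of Liu, Lee and Gu (2024).

**Remark 1.** Condition H cannot replace H+ in (b) or (c). Take $K=2$, one trait, and one all-effect item with four distinct parameter values. Condition H holds, and $M-1=d=3$. Every positive $2\times2$ table arises from a one-trait probit model. Exchanging both the item parameters and the proportions of profiles $00$ and $10$ therefore gives an inequivalent competitor with the same response distribution.

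The proof of (b) uses the following property of the probit link. For $T\subseteq S$ and $S\neq\emptyset$, one can formally perturb $m_S$ by a multiple of $m_T$ while respecting all its algebraic and differential relations. Under H+, these perturbations can be detected from the class proportions. Two models that overlap in full dimension must therefore share them, which forces their parameters to agree.

### 3.3 The DINA Model

Let $\mathcal L$ be the family of nonempty unions of the sets $\mathscr K_j$. Under DINA, the functions that are constant on classes are the polynomials in the ideal responses $\alpha^{\mathscr K_j}$. They are spanned by $1$ and the monomials $\alpha^S$ with $S\in\mathcal L$. Hence $M=|\mathcal L|+1$, and
$$n(F)=\#\{S\in\mathcal L:\ S\text{ has a subset in }\mathcal E\setminus F\}.\tag{3}$$
For $W\subseteq[K]$, let $N(W)$ be the number of members of $\mathcal L$ that meet $W$.

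**Proposition 2.** *Consider a DINA model with one trait and $K\ge3$. Condition H holds if and only if $N(W)\ge2|W|$ for all nonempty $W\subseteq[K]$. Condition H+ holds if and only if all these inequalities are strict.*

**Corollary 1.** *Consider DINA models with one trait, $K\ge3$ attributes, and responses as in Theorem 1(c). The smallest number of items for which some Q-matrix gives generic identifiability is*
$$J=1+\lceil\log_2(K+1)\rceil.$$

For example, five such items can identify fifteen attributes and their Q-matrix, in the sense of Definition 1. A complete test needs at least $K$ items. The theorem of Liu, Lee and Gu (2024), which gives strict identifiability, needs at least $2K+1$.

## 4 Applications to Test Designs

**Example 1 (TIMSS 2019).** The design in Table 8 of Liu, Lee and Gu (2024) has no pure items. Each item pairs one of four content attributes with one of three cognitive attributes. Every pairing occurs except Geometry with Knowing. The accompanying two-trait subscale layer has $d\le15$.

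There are 105 attribute sets containing both kinds of attribute, and all but 11 belong to $\mathcal L$. So DINA merges the 128 profiles into 95 classes. Every pair of attributes lies in at least 28 of the 105 sets, hence in at least 17 members of $\mathcal L$. By (3), $n(F)\ge17>d$ whenever $F\ne\mathcal E$. The log-normal and Gamma DINA models for this design are therefore generically identifiable, with $Q$ unknown.

**Example 2 (Fraction subtraction).** For the $20\times8$ Q-matrix of de la Torre and Douglas (2004), $\mathcal L$ consists of the 57 nonempty unions of
$$\{2\},\ \{7\},\ \{1,7\},\ \{4,7\},\ \{7,8\},\ \{4,6,7\},\ \{2,5,7\},\ \{2,3,5,7\},\ \{2,5,6,7\}.$$
Attribute 3 belongs to 16 members of $\mathcal L$, and every other attribute belongs to at least 24. Since $2|W|\le16$, and $2|W|=2$ for $W=\{3\}$, Proposition 2 gives Condition H+.

This design is p-partially identifiable (Gu and Xu, 2020, Section 3.3). By Theorem 1(d), the binary DINA model with this known Q-matrix and one probit trait generically identifies all 256 profile proportions.

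## 5 Discussion

A probit higher-order layer can recover proportions that the items have merged. The counts that are necessary for this differ by one from counts that are sufficient. Several limitations remain.

*First*, when H holds but H+ fails, we prove only local identifiability for a known partition.

*Second*, the exceptional null set cannot be removed in general. If all loadings vanish and two attributes have identical columns in a DINA model, only the product of their mastery rates affects the responses.

*Third*, competitors of larger dimension are not excluded. For binary responses, identifiability of the mixing distribution must come from a separate result.

*Finally*, the division of a class into profiles rests on the normal probit assumption. Condition H+ implies $M-1>d$, so this assumption has testable consequences, but the test cannot check it within a class. Our proof does not cover the logit link or loadings constrained to be equal.

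# Supplementary Material

Section A develops the algebra of orthant probabilities. Section B proves Proposition 1 and Theorem 1. Section C proves the results for DINA.

## A Orthant Probabilities and Derivations

### A.1 Charts and Standard Facts

Use the thresholds in place of the intercepts. The parameter space becomes $\mathbb R^K\times\mathcal P$, where $\mathcal P$ is open and connected, and $C$ is an analytic semialgebraic function on $\mathcal P$.

At a point where $\vartheta$ has Jacobian rank $d$, choose $d$ coordinates $x=(x_1,\dots,x_d)$ of $\vartheta$ with independent differentials, including all thresholds. By the constant rank theorem, the remaining correlations are locally analytic functions of the chosen correlations. These functions are algebraic because the parametrization is semialgebraic. A *chart* is a connected open set $X$ of such values $x$, together with the map $\vartheta(x)$.

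Countably many charts account for all parameters of rank $d$. The other parameters form a null set, whose image is semialgebraic of dimension less than $d$. The local maps onto charts are submersions. It therefore suffices to prove almost-everywhere statements on each chart.

Fix a chart. Let $\mathbb F$ be the field of fractions of the complex-valued real-analytic functions on $X$. Let $\mathbb B\subset\mathbb F$ consist of the elements algebraic over $\mathbb C(x)$. A *derivation* is a $\mathbb C$-linear map $\delta:\mathbb F\to\mathbb F$ satisfying the product rule. No continuity is required.

Write $\partial_i=\partial/\partial x_i$, and let $\mathcal D$ be the $\mathbb F$-span of these derivations. The space $\mathcal D$ is closed under commutators, and each $\partial_i$ preserves $\mathbb B$. We use four standard facts.

**(F1)** An element is algebraic over a subfield containing $\mathbb C$ if and only if it is annihilated by every derivation that vanishes on that subfield.

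**(F2)** An $\mathbb F$-subspace of $\mathbb F^p$ that is stable under all $\partial_i$ has a basis of constant vectors. Indeed, the derivative of a vector in its reduced echelon basis lies in the subspace and vanishes at all pivots, so it is zero.

**(F3)** Let $c_a\in\mathbb C$, $f_a\in\mathbb F\setminus\{0\}$ and $h\in\mathbb F$. If $\sum_a c_a\,\delta f_a/f_a=\delta h$ for every derivation $\delta$, then $h\in\mathbb C$. This is Proposition 4 of Rosenlicht (1976), after rewriting the sum with rationally independent coefficients; see also Ax (1971). In particular, the exponential of a nonconstant algebraic function is not algebraic.

**(F4)** The function $\Phi(t)$ is not elementary (Liouville; see Rosenlicht, 1972). In particular, it is not algebraic over a field generated by $t$ and exponentials of polynomials in $t$.

### A.2 The Differential System

Define a $2^K\times2^K$ matrix $G=(g_{S,T})$ by
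$$g_{S,T}=\Big(\prod_{k\in T}\frac{\partial}{\partial\tau_k}\Big)m_S.$$
Its column $\emptyset$ is $m$, and $g_{S,T}=0$ unless $T\subseteq S$. Put
$$z_T=-\tfrac12\tau_T^\top C_T^{-1}\tau_T,\qquad e_T=\exp z_T.$$
The diagonal entry $g_{T,T}$ is the density of $Z_T$ at $\tau_T$, so it equals $e_T$ times a nonzero element of $\mathbb B$. Thus $G$ is invertible.

For $T\subseteq S$,
$$g_{S,T}=g_{T,T}\,P(Z_l\le\tau_l,\ l\in S\setminus T\mid Z_T=\tau_T).\tag{4}$$
If $k\notin T$, then $\partial_{\tau_k}g_{S,T}=g_{S,T\cup\{k\}}$. If $k\in T$, differentiating (4) gives
$$\partial_{\tau_k}g_{S,T}=(\partial_{\tau_k}z_T)\,g_{S,T}-\sum_{l\notin T}(C_{T^c,T}C_T^{-1})_{lk}\,g_{S,T\cup\{l\}}.$$
Both formulas also hold when $T\not\subseteq S$, and their coefficients do not depend on $S$.

Plackett's (1954) identity states that $\partial m_S/\partial\rho_{kl}=\partial_{\tau_k}\partial_{\tau_l}m_S$. Together with the chain rule, these formulas give
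$$\partial_iG=GB_i,\qquad i=1,\dots,d,\tag{5}$$
for matrices $B_i$ with entries in $\mathbb B$.

Let $\mathfrak b$ be the Lie algebra of complex matrices $v$ with $v_{\emptyset,\emptyset}=0$ and $v_{S,T}=0$ unless $T\subseteq S$. Let $\mathfrak n\subset\mathfrak b$ consist of the matrices with zero diagonal. Write $E_{S,T}$ for the matrix units. For $T\subsetneq U\subseteq S$ we have $[E_{S,U},E_{U,T}]=E_{S,T}$. It follows that $[\mathfrak b,\mathfrak b]=\mathfrak n$, and that $[\mathfrak n,\mathfrak n]$ is spanned by the $E_{S,T}\in\mathfrak n$ with $|S\setminus T|\ge2$.

For a derivation $\delta$, define
$$\delta^0=\delta-\sum_i(\delta x_i)\partial_i,\qquad \omega(\delta)=(\delta^0G)G^{-1}\in\mathfrak b\otimes\mathbb F.$$
The derivation $\delta^0$ vanishes on $\mathbb B$. The map $\omega$ is $\mathbb F$-linear and vanishes on $\mathcal D$.

**Lemma 1.** *Let $\delta$ and $\varepsilon$ be derivations.*

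*(i) For $\partial\in\mathcal D$, we have $\omega([\partial,\delta])=\partial\,\omega(\delta)$.*

*(ii) If $\omega(\delta)=v$ and $\omega(\varepsilon)=w$ are constant, then $\omega([\delta,\varepsilon])=wv-vw$.*

*(iii) We have $\omega(\delta)_{T,T}=\delta e_T/e_T-\delta z_T$.*

*Proof.* Both sides of (i) are $\mathbb F$-linear in $\partial$, and neither changes when an element of $\mathcal D$ is added to $\delta$. So we may assume $\partial=\partial_i$ and $\delta=\delta^0$. Then $[\partial_i,\delta]$ vanishes on $\mathbb B$. With $v=\omega(\delta)$, equation (5) gives
$$[\partial_i,\delta]G=\partial_i(vG)-\delta(GB_i)=(\partial_iv)G.$$

For (ii), part (i) allows us to replace $\delta,\varepsilon$ by $\delta^0,\varepsilon^0$. Then $[\delta,\varepsilon]G=\delta(wG)-\varepsilon(vG)=(wv-vw)G$.

For (iii), triangularity gives $\omega(\delta)_{T,T}=\delta^0e_T/e_T$. Now use $\partial_ie_T=e_T\,\partial_iz_T$ and $\delta^0z_T=0$. ∎

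### A.3 Algebraic Independence within a Factor Model

**Lemma 2.** *Under Assumption 2, the image of $\omega$ is $\mathfrak b\otimes\mathbb F$. Consequently, the functions $g_{S,T}$ with $T\subseteq S$ and $S\ne\emptyset$ are algebraically independent over $\mathbb B$.*

*Proof.* By Lemma 1(i) and (F2), the image is $\mathfrak g\otimes\mathbb F$ for a complex subspace $\mathfrak g\subseteq\mathfrak b$. By Lemma 1(ii), $\mathfrak g$ is a Lie subalgebra.

*Step 1: every diagonal of an element of $\mathfrak b$ occurs in $\mathfrak g$.* Otherwise there are constants $c_T$, for $T\neq\emptyset$ and not all zero, such that $\sum_Tc_T\,\omega(\delta)_{T,T}=0$ for all $\delta$. By Lemma 1(iii) and (F3), $\sum_Tc_Tz_T$ is constant on the chart. By analyticity, it is constant on the whole parameter space.

Every one-trait model is a limit of models in the layer. In the first case of Assumption 2, keep one loading per row and let $\Sigma_\theta$ tend to the all-ones matrix. In the second case, set the loadings on the other traits to zero. So the identity also holds for one-trait models.

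With intercepts $a_k$ and loadings $\lambda_k$, a one-trait model has
$$-2z_T=\sum_{k\in T}a_k^2-\frac{\big(\sum_{k\in T}\lambda_ka_k\big)^2}{1+\sum_{k\in T}\lambda_k^2}.$$
The denominators are nonconstant and pairwise coprime, and each is coprime to its numerator. Hence every $c_T$ is zero, a contradiction.

*Step 2: $\mathfrak g\cap\mathfrak n$ maps onto $\mathfrak n/[\mathfrak n,\mathfrak n]$.* The quotient has coordinates indexed by the pairs $(S,T)$ with $S=T\cup\{k\}$ and $k\notin T$. By Step 1, choose $v\in\mathfrak g$ for which the numbers $v_{S,S}-v_{T,T}$ are distinct over these pairs. Commutation with $v$ acts diagonally on the quotient with these eigenvalues. The image of $\mathfrak g\cap\mathfrak n$ is invariant, so it is a coordinate subspace.

Suppose that it omits the coordinate $(S,T)$. Let $\delta$ vanish on $\mathbb C(x)$ and on all the $e_U$. Then $\omega(\delta)$ has zero diagonal, so it lies in $(\mathfrak g\cap\mathfrak n)\otimes\mathbb F$. Therefore
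$$\delta g_{S,T}=\omega(\delta)_{S,S}\,g_{S,T}+\omega(\delta)_{S,T}\,g_{T,T}=0.$$
By (F1), $g_{S,T}/g_{T,T}$ is algebraic over the field generated by $x$ and the $e_U$.

By (4), this ratio is $\Phi(t)$, where $t$ is a nonconstant affine function of $\tau_k$ when the other coordinates are fixed. Fix them so that the algebraic relation remains nontrivial. Each $z_U$ is then a polynomial in $t$, contradicting (F4).

*Step 3.* A subalgebra of the nilpotent algebra $\mathfrak n$ that maps onto $\mathfrak n/[\mathfrak n,\mathfrak n]$ equals $\mathfrak n$. With Step 1, this gives $\mathfrak g=\mathfrak b$.

For $T\subseteq S$ and $S\neq\emptyset$, choose $\delta$ with $\omega(\delta)=E_{S,T}G^{-1}$. Then $\delta^0$ sends $g_{S,T}$ to $1$ and annihilates $\mathbb B$ and every other entry of $G$. Algebraic independence follows from (F1). ∎

## B Proofs of the Identifiability Results

### B.1 Proof of Proposition 1

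We prove (2) for an arbitrary complex matrix $L$ with $2^K$ columns. Let $G_{\mathcal E}$ consist of the columns of $G$ indexed by $\mathcal E$, and let $\Gamma=\partial\vartheta/\partial x$. By Plackett's identity,
$$\partial u/\partial x=L\,G_{\mathcal E}\,\Gamma.\tag{6}$$
The entries of $L$ and $\Gamma$ lie in $\mathbb B$, and the rows of $\Gamma$ indexed by $F$ have rank $r(F)$.

Form a bipartite graph that joins $S\subseteq[K]$ to $e\in\mathcal E$ when $e\subseteq S$. By Lemma 2, the entries of $G_{\mathcal E}$ on these edges are algebraically independent over $\mathbb B$. Its other entries vanish.

By the Cauchy–Binet formula, a $t\times t$ minor of (6), with rows $I$ and columns $I'$, equals
$$\sum_{|\mathcal S|=|F|=t}\det L[I,\mathcal S]\ \det G[\mathcal S,F]\ \det\Gamma[F,I'].$$
Different matchings contribute different monomials, so there is no cancellation. The rank of (6) is therefore the largest size of a matching that joins independent columns of $L$ to independent rows of $\Gamma$.

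We now use the matroid form of König's theorem (Brualdi, 1970; Aigner and Dowling, 1971). If the two sides of a bipartite graph carry matroids with rank functions $r_1,r_2$, the largest matching with independent end sets has size $\min\{r_1(\mathcal S)+r_2(F)\}$, where $(\mathcal S,F)$ ranges over the vertex covers.

For a given $F$, the smallest admissible $\mathcal S$ consists of the sets having a subset in $\mathcal E\setminus F$. Its rank is $n(F)$, which proves (2). The statement on local identifiability follows from the constant rank theorem. ∎

### B.2 Two Auxiliary Lemmas

Write $\mathcal Du$ for the column space of (6) over $\mathbb F$.

**Lemma 3.** *Assume Condition H+. If $v\in\mathfrak b$ and $Lvm\in\mathcal Du$, then $Lv=0$.*

*Proof.* We first show that $\mathcal Du$ contains no nonzero constant vector. Suppose that $b$ is one, and choose a complex matrix $P$ with kernel $\mathbb Cb$. The Jacobian of $PLm$ then has rank at most $d-1$. But replacing $L$ by $PL$ lowers each $n(F)$ by at most one. By H+ and (2), that Jacobian has rank $d$, a contradiction.

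The matrix (6) has entries in the field $\mathbb B(G_{\mathcal E})$, so its left kernel has a basis over this field. For each basis vector $\xi$,
$$0=\xi^\top Lvm=\sum_T(\xi^\top Lv)_T\,m_T.$$
By Lemma 2, the $m_T$ are linearly independent over $\mathbb B(G_{\mathcal E})$. Hence $\xi^\top Lv=0$ for every $\xi$. Each column of $Lv$ is thus a constant vector in $\mathcal Du$, and so is zero. ∎

**Lemma 4.** *Let $h(t)$ and $a(t)$ be real-analytic algebraic functions on an interval. Suppose that*
$$\Phi(h)+a\,\phi(h)=b+c\,\Phi(t)$$
*for constants $b$ and $c\ne0$. Then $a=0$ and $h=\pm t$.*

*Proof.* Differentiation in $t$, denoted by a dot, gives $(\dot h+\dot a-ah\dot h)\phi(h)=c\,\phi(t)$. Thus $\exp\{(h^2-t^2)/2\}$ is algebraic, and $h^2-t^2$ is constant by (F3). It follows that $h\dot h=t$ and
$$dh+da-a\,t\,dt=c_1\,dt\tag{7}$$
for a constant $c_1\ne0$. Consider (7) on the compact Riemann surface of $\mathbb C(t,h,a)$.

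At a point where $t$ is finite, $h$ is also finite. If $a$ had a pole there, then $da$ would have a pole of higher order than every other term. So $a$ has no such pole.

At a pole of $t$ of order $e$, both $dh$ and $dt$ have poles of order $e+1$. Suppose that $a$ does not vanish there, and let $p\ge0$ be its pole order. Then $a\,t\,dt$ has pole order $p+2e+1$, which exceeds that of every other term. This is impossible.

Thus $a$ is holomorphic on the surface and has a zero, so $a=0$. Now $\dot h=c_1$ and $h\dot h=t$ give $h=\pm t$. ∎

### B.3 Models that Overlap in Full Dimension

Primes denote objects belonging to a competitor. A *cube symmetry* permutes the attributes and replaces some $A_k$ by $1-A_k$. It acts on $\vartheta$ by the corresponding permutation and sign changes.

**Lemma 5.** *Assume Condition H+, and let a competitor have $d'=d$. Suppose that $x\mapsto y(x)$ is an analytic diffeomorphism from a chart of the true model onto a chart of the competitor, with*
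$$Lm(x)=L'm'(y(x)).$$
*Then $K'=K$. Moreover, one cube symmetry maps $\vartheta(x)$ to $\vartheta'(y(x))$ for every $x$, and maps the class of each row of $L$ onto the class of the same row of $L'$.*

*Proof.* Regard all functions of $y$ as elements of $\mathbb F$. Since $y$ is a diffeomorphism, the derivations $\partial/\partial y_i$ also span $\mathcal D$. Section A applies to the competitor and provides $\mathbb B'$, $\mathfrak b'$ and $\omega'$.

*Step 1: $\omega'$ determines $\omega$.* By Lemma 1 and (F2), the pairs $(\omega(\delta),\omega'(\delta))$ form a space $\mathfrak s\otimes\mathbb F$, where $\mathfrak s$ is a Lie subalgebra of $\mathfrak b\oplus\mathfrak b'$. Both projections of $\mathfrak s$ are onto, by Lemma 2. Hence
$$\mathfrak a=\{v:(v,0)\in\mathfrak s\}$$
is an ideal of $\mathfrak b$.

For every derivation $\delta$, the two expressions for $u$ give
$$\delta u\equiv L\,\omega(\delta)\,m\equiv L'\,\omega'(\delta)\,m'\pmod{\mathcal Du}.$$
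Thus $v\in\mathfrak a$ implies $Lvm\in\mathcal Du$, and Lemma 3 gives $Lv=0$. One row of $L$ is the coordinate vector of $[K]$. So row $[K]$ of every element of $\mathfrak a$ vanishes.

For $v\in\mathfrak a$ and any $T$, the commutator $[E_{[K],T},v]$ belongs to $\mathfrak a$. Its row $[K]$ equals row $T$ of $v$. Hence every row of $v$ vanishes, and $\mathfrak a=0$.

It follows that there is a surjective Lie algebra homomorphism $f:\mathfrak b'\to\mathfrak b$ whose $\mathbb F$-linear extension satisfies
$$\omega(\delta)=f(\omega'(\delta))\quad\text{for all }\delta.\tag{8}$$

*Step 2: $\mathbb B=\mathbb B'$.* Fix $T\ne\emptyset$. The linear form $w\mapsto f(w)_{T,T}$ vanishes on commutators, hence on $\mathfrak n'$. It therefore equals $\sum_Uc_Uw_{U,U}$ for some constants $c_U$. By (8) and Lemma 1(iii),
$$\frac{\delta e_T}{e_T}-\sum_Uc_U\frac{\delta e'_U}{e'_U}=\delta\Big(z_T-\sum_Uc_Uz'_U\Big)\quad\text{for all }\delta.$$
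By (F3), the expression in parentheses is constant. Thus $z_T\in\mathbb B'$.

Singletons and pairs give the identities
$$-2z_{\{k\}}=\tau_k^2,\qquad -2z_{\{k,l\}}(1-\rho_{kl}^2)=\tau_k^2-2\rho_{kl}\tau_k\tau_l+\tau_l^2.$$
They show that every threshold and correlation is algebraic over $\mathbb B'$. Hence $\mathbb B\subseteq\mathbb B'$. Both fields have transcendence degree $d$ over $\mathbb C$ and are algebraically closed in $\mathbb F$, so they are equal.

*Step 3: the attributes correspond.* For $w\in\mathfrak b'$, choose a derivation $\delta_w$ with $\omega'(\delta_w)=w$. After subtracting an element of $\mathcal D$, we may assume that it vanishes on $\mathbb B=\mathbb B'$. Then
$$\delta_wm'=wm',\qquad\delta_wm=f(w)m.$$
Call a complex subspace of $\mathbb F$ *stable* if every $\delta_w$ preserves it.

Since $f$ is onto, for each $T\subseteq S$ with $S\ne\emptyset$, some $\delta_w$ sends $\sum_Uc_Um_U$ to $c_Sm_T$. The stable subspaces of $V=\operatorname{span}\{m_T\}$ are therefore exactly the spans indexed by families closed under taking subsets. The same holds for $V'=\operatorname{span}\{m'_T\}$.

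Both $m_{[K]}$ and $m'_{[K']}$ are entries of $u$. So each of $V$ and $V'$ is the smallest stable subspace containing all entries of $u$. Hence $V=V'$, and comparing dimensions gives $K=K'$.

The two-dimensional stable subspaces of $V$ are the spaces $\operatorname{span}\{1,m_{\{k\}}\}$. The four-dimensional stable subspaces containing exactly two of these correspond to pairs of attributes. After permuting the competitor's attributes, we therefore have
$$\operatorname{span}\{m'_U:U\subseteq T\}=\operatorname{span}\{m_U:U\subseteq T\}\quad\text{whenever }|T|\le2.\tag{9}$$

*Step 4: the parameters agree.* We apply Lemma 4 along coordinate lines. By Step 2, the functions involved are algebraic on almost every such line. The conclusions extend to $X$ by continuity, and analyticity makes each sign constant.

For $T=\{k\}$, equation (9) gives $\Phi(\tau'_k)=b+c\,\Phi(\tau_k)$ with $c\ne0$. Hence $\tau'_k=\pm\tau_k$. Complement the competitor's attributes where necessary, so that $\tau'=\tau$. This preserves (9).

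For $T=\{k,l\}$, write $\rho=\rho_{kl}$ and $\rho'=\rho'_{kl}$. With $\Phi_2$ the bivariate normal distribution function, (9) gives
$$\Phi_2(\tau_k,\tau_l;\rho')=b_0+b_1\Phi(\tau_k)+b_2\Phi(\tau_l)+c\,\Phi_2(\tau_k,\tau_l;\rho),\qquad c\ne0.$$
At this stage $\rho'$ may depend on the thresholds. Differentiating in $\tau_k$ and dividing by $\phi(\tau_k)$ yields
$$\Phi(h)+\frac{\partial_{\tau_k}\rho'}{\sqrt{1-\rho'^2}}\,\phi(h)=b_1+c\,\Phi(t),$$
where
$$h=\frac{\tau_l-\rho'\tau_k}{\sqrt{1-\rho'^2}},\qquad t=\frac{\tau_l-\rho\tau_k}{\sqrt{1-\rho^2}}.$$
Lemma 4, applied as $\tau_l$ varies, gives $\partial_{\tau_k}\rho'=0$ and $h=\pm t$. Exchanging $k$ and $l$ gives $\partial_{\tau_l}\rho'=0$. Differentiating $h=\pm t$ in $\tau_l$ shows that the sign is positive. Differentiating in $\tau_k$ then gives $\rho'=\rho$.

After the cube symmetry, we thus have $\vartheta'=\vartheta$ and $m'=m$. The $m_S$ are linearly independent, so the transformed matrix $L'$ equals $L$. The classes therefore agree row by row. ∎

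### B.4 Proof of Theorem 1

**Part (a).** If H fails, Proposition 1 shows that $u$ has generic rank less than $d$. By the constant rank theorem, almost every point of each chart lies on a curve along which $u$ is constant. Distinct points of this curve have distinct $\vartheta$, and hence distinct $\pi$. With the bottom layer fixed, the response distribution depends only on $u$.

**Part (b).** Equality of the mixing distributions matches the classes of the two models one to one. Matched classes have equal item parameters and equal proportions. Ordering the rows accordingly gives
$$Lm(\vartheta)=L'm'(\vartheta').\tag{10}$$
There are countably many choices of the competitor's higher-order structure and of the matrix $L'$. We may therefore fix one choice.

Call a solution of (10) *trivial* if a cube symmetry maps $\vartheta$ to $\vartheta'$ and each class to its matched class. We claim that almost every $\vartheta$ has only trivial solutions.

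By Proposition 1, apart from a null set, the true model is covered by countably many charts $X$ on which $u$ is an embedding.

Write $u'=L'm'$. Discard the competitor's pieces of dimension less than $d$, and the points of its charts where $u'$ has rank less than $d$. Since $d'\le d$, the area formula shows that their image has zero $d$-dimensional Hausdorff measure. Its preimage in each $X$ is therefore null. If $d'<d$, this proves the claim. If $d'=d$, what remains is covered by countably many charts $Y$ on which $u'$ is an embedding.

Fix $X$ and $Y$. Let $X_0$ be the Borel set of points in $X$ that have a nontrivial solution in $Y$. Suppose that $X_0$ has positive measure. Choose $x_0\in X_0$ such that every neighborhood of $x_0$ meets $X_0$ in positive measure.

Near $u(x_0)$, the manifold $u'(Y)$ is the zero set of finitely many analytic functions. Their compositions with $u$ vanish on a set of positive measure in a ball around $x_0$, so they vanish on that ball. On a smaller ball, $y=(u')^{-1}\circ u$ is thus an analytic diffeomorphism onto an open subset of $Y$.

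Lemma 5 shows that $(x_0,y(x_0))$ is trivial. Since $u'$ is injective on $Y$, this contradicts $x_0\in X_0$. The claim follows.

For a trivial solution with symmetry $\gamma$, we have $\pi'_{\gamma\alpha}=\pi_\alpha$ and $\nu'_{j,\gamma\alpha}=\nu_{j,\alpha}$. By Assumption 1, in each model the all-ones profile is the only one that maximizes every item parameter. Hence $\gamma$ fixes this profile, so it is a permutation of the attributes.

Finally, the maximizers of $\nu_{j,\alpha}$ are exactly the profiles with $\alpha^{\mathscr K_j}=1$. They determine $\mathscr K_j$, so the Q-matrices agree under the same permutation.

**Part (c).** Finite mixtures are identifiable in the Poisson family, the two-parameter normal family and the two-parameter Gamma family (Teicher, 1961, 1963). Equivalently, the distributions in each family are linearly independent (Yakowitz and Spragins, 1968). Known one-to-one transformations and products preserve linear independence. The response distribution therefore determines the dispersions and the mixing distribution. Apply (b).

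**Part (d).** By p-partial identifiability, the two models have the same item parameters and class proportions, and hence the same mixing distribution. Apply (b). ∎

## C Proofs for the DINA Model

### C.1 Proof of Proposition 2

With one trait, $\rho_{kl}=\ell_k\ell_l$ for free standardized loadings $\ell_k\in(-1,1)$. Given $F$, consider the graph on $[K]$ whose edges are the pairs in $F$. The generic rank of the corresponding correlations is the rank of its unsigned incidence matrix. This equals $K-b(F)$, where $b(F)$ counts the bipartite components, including isolated vertices.

Put $W_0=\{k:\{k\}\notin F\}$. For $K\ge3$, we obtain $d=2K$ and
$$d-r(F)=|W_0|+b(F).\tag{11}$$

*Necessity.* Given a nonempty $W$, let $F$ consist of the singletons and pairs disjoint from $W$. Then $n(F)=N(W)$ and $d-r(F)\ge2|W|$. So H implies the weak inequalities, and H+ implies the strict ones.

*Sufficiency.* Fix $F$. Removing from $F$ the pairs that meet $W_0$ leaves $n(F)$ unchanged and does not increase $r(F)$. We may thus assume that the vertices of $W_0$ are isolated. By (3), the members of $\mathcal L$ not counted by $n(F)$ are exactly those that are cliques disjoint from $W_0$.

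Call a bipartite component $B$ outside $W_0$ *dense* if it contains at least $2|B|$ such members, and *sparse* otherwise. Let $b_1$ and $b_2$ be the numbers of sparse and dense components. Equation (11) becomes
$$d-r(F)=2|W_0|+b_1+b_2.$$

Let $W$ be the union of $W_0$ and the sparse components. Of the $N(W)$ members of $\mathcal L$ meeting $W$, at most $\sum_{B\text{ sparse}}(2|B|-1)$ are not counted by $n(F)$.

The cliques of a bipartite graph are its vertices and edges. A dense component $B$ therefore has at least $|B|$ edges belonging to $\mathcal L$. These edges contain a cycle, of length at least four. Unions of consecutive edges of the cycle give at least two distinct triples in $\mathcal L$. The triples are not cliques, and they are disjoint from $W$. Hence
$$n(F)\ge N(W)-\sum_{B\text{ sparse}}(2|B|-1)+2b_2=\{N(W)-2|W|\}+\{d-r(F)\}+b_2.$$

The weak inequalities now give H. If $r(F)<d$, then $W\ne\emptyset$ or $b_2>0$, so the strict inequalities give H+. ∎

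### C.2 Proof of Corollary 1

Since $|\mathcal L|\le2^J-1$, Theorem 1(a) and Proposition 2 require $2^J-1\ge2K$. By parity, this means $2^J\ge2K+2$, which gives the lower bound.

For the converse, take $J=1+\lceil\log_2(K+1)\rceil$. Then $J\le K\le2^{J-1}-1$. Choose $K$ distinct nonzero columns in $\{0,1\}^J$, including all $J$ coordinate vectors. Each item then has an attribute that no other item requires, so distinct sets of items have distinct unions.

Let $W\ne\emptyset$, and suppose that exactly $t\ge1$ items require some attribute in $W$. Then $N(W)=2^J-2^{J-t}$. There are three cases.

- If $t=J$, then $2|W|\le2K<2^J-1=N(W)$.
- If $t=J-1$, then $W\ne[K]$, so $2|W|\le2^J-4<N(W)$.
- If $t\le J-2$, distinctness of the columns gives $|W|\le2^t-1$, so $2|W|<2^{J-1}\le N(W)$.

Condition H+ holds by Proposition 2, and Theorem 1(c) completes the proof. ∎
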